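# Nearly Tight Quantum Query Bounds for Computing Correlated Equilibria of General-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Zhang gave a quantum algorithm that computes an $\varepsilon$-correlated equilibrium of an $m$-player, $n$-action game with $m\sqrt n(\log mn)^{O(1/\varepsilon)}$ queries. We study the optimal dependence on $\varepsilon$. For fixed $\varepsilon$ and $C_\varepsilon\log n\le m\le n$, we show that the query complexity is $m\sqrt n(\log n)^{1/\varepsilon\pm O(1)}$. The upper bound also holds for time, removing a factor $m$. For small $\varepsilon$ we give algorithms with polynomial dependence on $1/\varepsilon$, using $\tilde O(mn^{3/2}/\varepsilon^3)$ or $\tilde O(m^{3/2}n^{3/2}/\varepsilon^2+m^2n/\varepsilon^5)$ queries. We prove a lower bound of $\tilde\Omega(mn^{3/2}/\varepsilon^{2-o(1)})$ for $n^{-o(1)}\le\varepsilon\le1/\operatorname{polylog}n$ and $\operatorname{polylog}n\le m\le n$. In particular, $3/2$ is the best exponent of $n$ for algorithms that are polynomial in $m$ and $1/\varepsilon$.

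## 1 Introduction

**Motivations.** In a correlated equilibrium (CE) [2], a mediator draws an action profile and privately recommends each player's action. No player benefits from changing the recommendation. A game with $m$ players and $n$ actions each has $n^m$ profiles, so algorithms are usually measured by how many losses they query.

Classically there are two approaches, both based on swap regret. The reduction of Blum and Mansour [5], refined by Ito [13], gives an $\varepsilon$-CE with $\tilde O(mn^2/\varepsilon^2)$ queries. The multi-scale method of Peng and Rubinstein [15] and Dagan et al. [9] uses $mn(\log mn)^{O(1/\varepsilon)}$ queries.

Quantum algorithms have mostly addressed zero-sum games [6, 11, 16]. The work closest to ours is that of Li, Wang and Zhang [14]. They quantized the multi-scale method, obtaining $m\sqrt n(\log mn)^{O(1/\varepsilon)}$ queries and $m^2\sqrt n(\log mn)^{O(1/\varepsilon)}$ time. The exponent in their analysis is at least $12/\varepsilon$. They also proved a lower bound of $\Omega(m\sqrt n)$ for $\varepsilon<\min\{1/3,2/(3m)\}$. To our knowledge, these are still the best quantum bounds for CE. The recent query lower bound of Anagnostides et al. [1] concerns classical algorithms, concave games and outputs of bounded support.

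The upper bound of [14] is superpolynomial in $n$ already at $\varepsilon=1/\log n$, while the lower bound does not grow with $1/\varepsilon$. We close this gap in the regimes listed in Corollary 1.

**Contributions.** We use the model of [14], with losses scaled to $[0,1]$. The game is given by an oracle
$$\mathcal O_{\mathcal L}|i\rangle|a_1\rangle\cdots|a_m\rangle|y\rangle=|i\rangle|a_1\rangle\cdots|a_m\rangle|y\oplus\mathcal L_i(a)\rangle .$$
Time counts oracle calls and one- and two-qubit gates. We do not assume a QRAM.

**Problem 1** ([14]). Given $\varepsilon,\alpha\in(0,1)$, prepare a state $\sum_a\sqrt{q(a)}|a\rangle|\psi_a\rangle$ such that, with probability at least $1-\alpha$, the distribution $q$ is an $\varepsilon$-CE.

The notation $\tilde O,\tilde\Omega$ hides a fixed power of $\log(mn/\varepsilon\alpha)$.

**Theorem 1.** There is an absolute constant $C$ such that Algorithm 1 solves Problem 1 with $\tilde O(m\sqrt n)\cdot(C\varepsilon^{-4}\log n)^{1/\varepsilon+C}$ queries and time.

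For CE, this answers the question in [14] of whether the time can be made linear in $m$.

**Theorem 2.** With probability at least $1-\alpha$, Algorithm 2 outputs a list of profiles whose uniform distribution is an $\varepsilon$-CE. It can be implemented with either of the following numbers of queries:
$$\text{(i) }\ \tilde O(mn^{3/2}/\varepsilon^3),\qquad \text{(ii) }\ \tilde O(m^{3/2}n^{3/2}/\varepsilon^2+m^2n/\varepsilon^5).$$

Such a list solves Problem 1 with no further queries. In the lower bounds, $\alpha=1/3$ and $n$ is sufficiently large.

**Theorem 3.** For every fixed $\varepsilon\le1/5$ there is a constant $C_\varepsilon$ such that, for $C_\varepsilon\log n\le m\le n$, Problem 1 requires $\Omega_\varepsilon\big(m\sqrt n(\log n)^{\lfloor1/\varepsilon\rfloor-4}\big)$ queries.

**Theorem 4.** Let $\log^7n\le m\le n$ and $n^{-1/128}\le\varepsilon\le\log^{-14}n$. Problem 1 requires $\tilde\Omega(mn^{3/2}/\varepsilon^{2-\kappa})$ queries, where $\kappa=23\sqrt{\log(1/\varepsilon)/\log n}$.

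**Corollary 1.** The quantum query complexity of Problem 1 is:

1. $m\sqrt n(\log n)^{1/\varepsilon\pm O(1)}$ in the range of Theorem 3, where the $O(1)$ is absolute;
2. $\tilde\Theta(mn^{3/2})$ in the range of Theorem 4, if $1/\varepsilon\le\operatorname{polylog}n$;
3. $\tilde\Theta(n^{3/2}/\varepsilon^2)$ in the range of Theorem 4, if $m\le\operatorname{polylog}n$ and $\varepsilon\ge2^{-(\log n)^{1/3}}$.

*Table 1: Query bounds for computing an $\varepsilon$-CE. Lower bounds hold in the ranges stated above.*

| Reference | Setting | Upper bound | Lower bound |
|---|---|---|---|
| [9, 15] | classical, fixed $\varepsilon$ | $mn(\log mn)^{O(1/\varepsilon)}$ | |
| [14] | quantum, fixed $\varepsilon$ | $m\sqrt n(\log mn)^{O(1/\varepsilon)}$ | $\Omega(m\sqrt n)$ |
| this paper | quantum, fixed $\varepsilon$ | $\tilde O(m\sqrt n)(\log n)^{1/\varepsilon}$ | $m\sqrt n(\log n)^{1/\varepsilon-O(1)}$ |
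| [5, 13] | classical | $\tilde O(mn^2/\varepsilon^2)$ | |
| this paper | quantum | $\tilde O(mn^{3/2}/\varepsilon^3)$, $\ \tilde O(m^{3/2}n^{3/2}/\varepsilon^2+m^2n/\varepsilon^5)$ | $\tilde\Omega(mn^{3/2}/\varepsilon^{2-\kappa})$ |

**Techniques.** Theorem 1 uses the tree of learners and the telescoping argument of [9, 15]. We summarize each finished subtree by a few sampled profiles. All players then run their Gibbs samplers on one shared profile register.

Theorem 2 starts from the reduction of [5]. It updates only the sampled row, as in [13], and replaces the stationary distribution by a short walk, as in [20]. Part (i) combines the multi-Gibbs sampler of [11] with the reuse of a slowly changing distribution, as in [6]. For part (ii), each learner plays on a growing pool of actions, in the spirit of Clarkson's reweighting [8]. We sample new actions only from the *increase* of the weights over dyadic intervals. An interval of $h$ stages needs about $h^2$ samples, and quantum search finds them at a cost linear in $h$.

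For the lower bounds, the players jointly drive a clock. Rewards grow along a tree, as in the online lower bounds of [9, 15]. A query algorithm need not proceed in time order, so we protect future phases with passwords. Every equilibrium must put weight on the last time. Advancing one phase requires solving many independent puzzles, and all phases share the same puzzle actions. This allows $\tilde\Omega(n)$ phases, each with a search over $\Omega(n)$ actions per player.

To obtain the factor $\varepsilon^{-2}$, we encode the $k$-sum problem [3] in a zero-sum subgame. The analysis uses the hybrid method [4] and Zhandry's recording technique [19], with an exponential progress measure as in [18].

**Open questions.**

- Our lower bounds need at least logarithmically many players. What is the complexity for two players?
- Can the factor $m^{3/2}$ in Theorem 2(ii) be reduced to $m$? Our bounds do not match when both $m$ and $1/\varepsilon$ are large.
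- Theorem 2 counts queries only. Can the same bounds be achieved for time?

## 2 Preliminaries

We write $\log$ for $\log_2$ and $x_+$ for $\max\{x,0\}$, and we assume $n\ge2$. Losses have polylogarithmically many bits. Rounding our hard instances to $O(\log n)$ bits does not affect the arguments.

### 2.1 Game theory and no-regret learning

The *gain* of a swap function $\phi:[n]\to[n]$ for player $i$ at profile $a$ is $\mathcal L_i(a)-\mathcal L_i(\phi(a_i),a_{-i})$. A distribution is an $\varepsilon$-CE if every swap function of every player has expected gain at most $\varepsilon$. By averaging, the same bound then holds for randomized swap functions.

The *regret* of strategies $x_t$ on loss vectors $\ell_t$ is $\sum_t\langle x_t,\ell_t\rangle-\min_b\sum_t\ell_t(b)$. Multiplicative weight update (MWU) plays $x_t(b)\propto\exp(-\eta\sum_{t'<t}\ell_{t'}(b))$.

**Fact 1** ([12, Theorem 1.5]). With $\eta=\sqrt{\ln n/H}$, MWU on at most $n$ actions has regret at most $2\sqrt{H\ln n}$ on every sequence of at most $H$ loss vectors with entries in $[0,1]$.

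The next fact is the Rademacher bound, combined with the contraction lemma and Massart's lemma.

**Fact 2** ([17, Chapter 26]). Let $F$ be a finite set of functions into $[-2,1]$. With probability at least $1-\delta$ over $N$ i.i.d. samples, for every $f\in\operatorname{conv}F$ the mean of $f_+$ exceeds its sample mean by at most $O(\sqrt{\ln(2|F|/\delta)/N})$.

### 2.2 Quantum algorithms for games

**Fact 3.** Each of the following can be done with error $\delta$, at an additional factor $\operatorname{polylog}(n/\delta)$.

- **(a)** A mean of queryable numbers in $[0,1]$ can be estimated to within $\epsilon$ with $O(1/\epsilon)$ queries [7].
- **(b)** Given an oracle for $b\mapsto f(b)$, a sample from the distribution proportional to $e^{-f(b)}$ on $[n]$ takes $O(\sqrt n)$ calls and $\tilde O(\sqrt n)$ other gates. One finds $\min f$ [10] and applies amplitude amplification to rejection sampling [7].
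- **(c)** Let $f$ be a known nonnegative combination of queryable vectors in $[0,1]^n$, with total weight at most $\beta$, where $\beta\ge1$. For $k\le n$, one can draw $k$ independent samples proportional to $e^{-f}$ with $\tilde O(\beta\sqrt{nk})$ queries [11, Theorem 4.2].

## 3 Quantum algorithm for fixed precision

Consider the complete $M$-ary tree of depth $d$. Player $i$ has a strategy $x_{i,v}$ at each non-root node $v$. Define a distribution $\mathcal D_v$ on profiles as follows. Choose a uniform leaf below $v$. Each player $i$ independently chooses one of the $d$ non-root nodes $u$ on the path from the root to this leaf, uniformly, and draws an action from $x_{i,u}$.

> **Algorithm 1: Multi-scale MWU with sampled summaries**
>
> **Parameters:** $d=\lceil1/\varepsilon\rceil+1$, $\epsilon_0=\varepsilon^2/16$, $M=\lceil4\epsilon_0^{-2}\ln n\rceil$, $T=M^d$, $S=\lceil\epsilon_0^{-2}\ln(8mnT/\alpha)\rceil$, $\eta=\sqrt{\ln n/M}$.
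>
> 1. Traverse the tree depth first. On entering a non-root node $v$, implicitly define $x_{i,v}\propto\exp(-\eta\sum_u\hat\ell_{i,u})$, summing over the earlier siblings $u$ of $v$.
> 2. On leaving $v$, store $S$ independent samples from $\mathcal D_v$. Let $\hat\ell_{i,v}$ denote the average of $\mathcal L_i(\cdot,a_{-i})$ over them.
> 3. Output a purification of a sample from $\mathcal D_{\rm root}$.

Appendix A.1 gives the implementation and proves Theorem 1.

## 4 Quantum algorithms for high precision

A *learner with lifetime $H$* holds a mixed strategy on $[n]$ and receives up to $H$ loss vectors. It is *good* if its regret on every prefix is at most $\varepsilon H/8$.

> **Algorithm 2: Sample-based swap dynamics**
>
> Each player $i$ keeps one learner for each action $b$. Its current strategy is denoted $Q_{i,b}$. Repeat the following for $T=nH$ rounds, and output the $T$ profiles played.
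>
> 1. Each player $i$ independently chooses a uniform length in $\{0,\dots,\lceil4/\varepsilon\rceil-1\}$. It walks that many steps from action $1$, moving from $b$ to a sample of $Q_{i,b}$. It plays the endpoint $a_i$.
> 2. Learner $(i,a_i)$ receives $\mathcal L_i(\cdot,a_{-i})$. A learner that has received $H$ vectors is replaced by a new one.

**Lemma 1.** Suppose $H\ge8\varepsilon^{-2}\ln(2m/\alpha)$, and that all learners are good with probability at least $1-\alpha/2$. Then the output is an $\varepsilon$-CE with probability at least $1-\alpha$.

For Theorem 2(i) the learner is MWU. For Theorem 2(ii) it is Algorithm 3. For $j\ge1$, let $h(j)$ be the largest power of two dividing $j$.

> **Algorithm 3: Learning on a growing pool**
>
> **Parameters:** $K=\lceil1024\,\varepsilon^{-2}\ln(4mn/\alpha)\rceil$; $J$ is the least power of two that is at least $16(1+\ln2n)/\varepsilon$; $H=JK$; $h(0)=J$; and $\Lambda=\tilde O(m)$ is fixed in Appendix A.3.
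>
> Start with the pool $\{1\}$ and $w_0(b)=q_0(b)=1/n$. For $j=0,\dots,J-1$:
>
> 1. Draw independent exponential variables $E_b$ of mean $1$. Add to the pool a set containing every $b$ with $E_b\le\Lambda h(j)Jq_j(b)$.
> 2. Run a fresh MWU on the pool for $K$ updates. Let $\bar c$ be its average loss and $\bar\ell\in[0,1]^n$ the average loss vector.
> 3. Implicitly define, entrywise,
> $$\rho_{j+1}=\bar c-\varepsilon/16-\bar\ell,\qquad w_{j+1}=w_je^{\rho_{j+1}},\qquad q_{j+1}=(w_{j+1}-w_{j+1-h(j+1)})_+ .$$

Appendices A.2 and A.3 prove Lemma 1 and Theorem 2.

## 5 Quantum lower bounds

We describe games by payoffs and convert them to losses at the end. The parameters are integers $M,d,c$, the alphabet size $R=\lceil16m/c\rceil$, and reals $\Pi\ge2\theta>0$.

There are $L=M^d$ *phases* $0,\dots,L-1$, identified with the leaves of a complete $M$-ary tree. An internal node $v$ of depth $|v|$ is an interval $[t_0,t_M)$ with children $[t_{j-1},t_j)$. We call $t_1,\dots,t_M$ its *cut points*.

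The construction has two versions. In the *short* version, $\Gamma(v)$ is the set of cut points of $v$. In the *long* version, $\Gamma(v)$ also contains every cut point of an ancestor of $v$ that is at most $t_0$.

**Definition 1 (Hard instance).** The players are divided into *units* of one or two players. Player $i$ has independent uniform *passwords* $\pi_i(1),\dots,\pi_i(L)\in[R]$. Each unit has an independent random *puzzle* for each phase.

*Puzzle actions* and their phase-$t$ payoffs are specified in Sections 5.1 and 5.2. Some puzzle actions are *claims*, which are true or false for a given puzzle.

The other actions are *clock actions*:

- an action $\star$, with payoff $0$;
- idle actions, with payoff $-\Pi$, which pad the action set to size $n$;
- pairs $(v,g)$, where $v$ is an internal node and $g:\Gamma(v)\to[R]$ guesses the player's passwords at the times in $\Gamma(v)$.

The phase-$t$ payoff of $(v,g)$ is given by the first applicable line:

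| Condition | Payoff |
|---|---|
| $t<t_0$ | $-\Pi$ (long), $\ -\Pi-(d-1-\lvert v\rvert)\theta$ (short) |
| a guess for some time $\le t$ is wrong | $-\Pi$ |
| $t<t_M$ | $(\lvert v\rvert+1)\theta$ |
| otherwise | $-\Pi+\theta$ |

A unit *certifies* a time $t\in[L]$ if one of its players correctly guesses its password for $t$, or plays a claim that is true for the unit's puzzle of phase $t-1$. A unit's *clock* is the largest $t\le L-1$ certified by at least $2c$ **other** units, or $0$ if there is none. Each player receives the payoff of the phase shown by its unit's clock.

A player therefore cannot change its own clock. A time is *passed* at a profile if at least $2c$ units certify it. The profile is *terminal* if $L$ is passed.

Let $\mathcal E(t)$ be the set of right endpoints of the $d$ non-root nodes containing $t$. All its elements exceed $t$, and $t+1\in\mathcal E(t)$. A unit is *lucky at $t$* if it certifies a time in $\mathcal E(t)$.

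**Lemma 2.** Each player has a map, depending only on its passwords, that sends every clock action to a clock action or a leaf. If the player uses a clock action and its unit is not lucky at $t$, the following hold in phase $t$.

1. If the image is a clock action, its payoff is larger by at least $\theta$.
2. If the image is a leaf $t'$, the current payoff is $d\theta$ when $t'=t$, and at most $-\Pi$ otherwise.

**Lemma 3.** At every non-terminal profile there is a phase $\tau$ such that all but at most $2c(d+1)$ units have clock $\tau$ and are not lucky at $\tau$.

A puzzle consists of *cells* with independent uniform values, each including a *location* in $[N]$. Two further parameters, $s$ and $\lambda$, are given below. Put
$$W=\Big\lfloor\frac{cs\sqrt N}{72R\lambda}\Big\rfloor .$$
The next two lemmas hold for both of our instances.

**Lemma 4.** Fix all random data except the puzzles of phase $t$. Suppose an algorithm accesses these puzzles only through $W$ quantum queries to phase-$t$ payoffs, and outputs a profile. The probability that at least $c$ units play true claims for these puzzles is at most $2^{-c}$.

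**Lemma 5.** Let $1/n\le\sigma\le1-\varepsilon$. Suppose that, with probability at least $1/2$ over the instance, there are randomized swap functions whose gain, averaged over the players, is at least $\varepsilon+\sigma$ at every non-terminal profile. Then Problem 1 requires more than $LW$ queries.

### 5.1 Quantum lower bound for fixed precision

Use the long version with single-player units, and set
$$d=\lfloor1/\varepsilon\rfloor-4,\quad\theta=\frac1{d+3},\quad\Pi=2\theta,\quad c=\Big\lfloor\frac m{8(d+4)^3}\Big\rfloor,\quad M=\Big\lfloor\frac{\log n}{2d\log R}\Big\rfloor .$$
A *search puzzle* is one cell holding a location in $[N]$, where $N=\lfloor n/2\rfloor$. The puzzle actions are the $N$ possible claims for this location. The true claim pays $(d+1)\theta$ and the others pay $-\theta$. Set $s=\lambda=1$.

### 5.2 Quantum lower bound for high precision

Use the short version with $M=2$ and $c=\lfloor m/\log^5n\rfloor$. Take the largest $d$ with $LR^2\le n/4$. Each unit consists of a *solver* and a *challenger*. A leftover player has constant payoff.

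Set $k=\lfloor\varepsilon^{-2}\log^{-8}n\rfloor$ and $w=\lfloor\frac12\sqrt{\log n/\log k}\rfloor$. Let $s$ be the largest power of two that is at most $k^{(w-2)/(w+2)}$, and put
$$r=(w+1)\log s,\quad D=wkr,\quad N=\Big\lfloor\frac n{16D}\Big\rfloor,\quad\Delta=D^{-1/2},$$
$$\lambda=\Delta\log^2n,\quad\gamma=\frac\Delta{4wr},\quad\theta=\frac\gamma{d+2},\quad\Pi=4\Delta .$$
The hypotheses of Theorem 4 give $\lfloor\log^{20}n\rfloor\le k\le n^{1/64}$ and $R=O(\log^5n)$. Hence
$$w\ge4,\qquad wr\le\log n,\qquad s\ge4wR,\qquad\lambda\le1.\tag{1}$$

A *sum puzzle* has $w$ lists of $k$ cells. Each cell holds a location and a string in $\{\pm1\}^r$. The strings together form a vector $z\in\{\pm1\}^D$. A *solution* consists of one cell from each list, such that the entrywise product of their strings is all ones.

The solver's puzzle actions are *rows* of two kinds.

- A *claim* $Z$ selects one cell from each list and proposes strings whose product is all ones. We view it as a set of $wr$ pairs $(e,\sigma)\in[D]\times\{\pm1\}$. It is true if $z_e=\sigma$ for all these pairs.
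- A *triple* is an element $(e,\sigma,p)\in[D]\times\{\pm1\}\times[N]$. It is *marked* if $z_e=\sigma$ and $p$ is the location of the cell containing coordinate $e$.

The challenger's puzzle actions are *columns* $(Y,\nu)$ with $\nu\in[D]$. Here $Y$ is plus or minus a row of a Hadamard matrix whose order is the power of two in $[D,2D)$, truncated to $D$ coordinates.

The puzzle also contains signs $\xi_{b,\nu}$, one for each triple $b$ and each $\nu$. Given the cells, these are independent, with mean $\lambda$ if $b$ is marked and mean $0$ otherwise. Define
$$A_{Z,(Y,\nu)}=\frac1{wr}\sum_{(e,\sigma)\in Z}\sigma Y_e-\Delta+6\gamma,$$
$$A_{b,(Y,\nu)}=-\sigma Y_e-\Delta-2\gamma+\frac{2\Delta}\lambda\,\xi_{b,\nu}\qquad\text{for }b=(e,\sigma,p).$$
Write $A^t$ for the matrix of a unit's phase-$t$ puzzle. If both players of the unit use puzzle actions, the solver receives the selected entry of $A^t$ minus $\theta$. The challenger receives the negative of that entry, minus $\theta$. A puzzle action pays $(d+1)\theta$ if the partner uses a clock action.

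Appendix B proves Lemmas 2–5 and Theorems 3 and 4.

## A Technical details of algorithms

### A.1 Proof of Theorem 1

**Correctness.** We run the samplers in step 2 with total error at most $\alpha/2$, so we may analyze exact sampling. Let $\ell_{i,v}=\mathbb E_{a\sim\mathcal D_v}\mathcal L_i(\cdot,a_{-i})$. The distribution $\mathcal D_v$ is determined before its samples are drawn, and there are at most $2T$ nodes. By Hoeffding's inequality, with probability at least $1-\alpha/2$ we have $\|\hat\ell_{i,v}-\ell_{i,v}\|_\infty\le\epsilon_0$ for all $i,v$.

Fix $i$. Let $\mu_k$ be the average of $\min_b\ell_{i,v}(b)$ over the nodes of depth $k$. The vector $\ell_{i,v}$ is the average of the vectors of the children of $v$. Applying Fact 1 to each family of siblings gives
$$\mathbb E_{|v|=k}\langle x_{i,v},\ell_{i,v}\rangle\le\mu_{k-1}+3\epsilon_0 .$$
So player $i$'s expected loss under $\mathcal D_{\rm root}$ is at most $\frac1d\sum_{k=1}^d\mu_{k-1}+3\epsilon_0$. After any swap $\phi$, the loss is
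$$\frac1d\sum_{k=1}^d\mathbb E_{|v|=k}\sum_bx_{i,v}(b)\,\ell_{i,v}(\phi(b))\ge\frac1d\sum_{k=1}^d\mu_k .$$
The gain is therefore at most $1/d+3\epsilon_0$. An error of $\epsilon_0$ in total variation in step 3 adds at most $2\epsilon_0$. Since $1/d\le\varepsilon-\varepsilon^2/2$, the output is an $\varepsilon$-CE.

**Query and time complexity.** For a fixed leaf, the exponents of all strategies on its path depend on at most $dMS$ stored profiles. Run the $m$ samplers of Fact 3(b) in lockstep.

To evaluate all $m$ exponents, go through the stored profiles and write each into the oracle's input register once. For each player $i$, swap its candidate action into position $i$ and query. Add the answer if this profile contributes to the player's chosen node. Then undo the query and the swap. Finally erase the profile.

This costs $\tilde O(m)$ gates per stored profile, for all players together. Up to logarithmic factors, one sampled profile thus costs $m\sqrt n\,dMS$.

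Step 2 draws at most $2TS$ profiles. For step 3, run the sampler of each leaf with measurements deferred. Then copy the result selected by a uniform superposition of leaf indices. The total is $\tilde O(m\sqrt n)\,M^{d+O(1)}$, as claimed. ∎

### A.2 Proofs of Lemma 1 and Theorem 2(i)

*Proof of Lemma 1.* Fix a player. Let $b_t$, $\ell_t$ and $Q^t$ be its action, loss vector and transition matrix in round $t$. The total gain of $\phi$ is
$$\sum_t\big(\ell_t(b_t)-\langle Q^t_{b_t},\ell_t\rangle\big)+\sum_t\big(\langle Q^t_{b_t},\ell_t\rangle-\ell_t(\phi(b_t))\big).$$
The player uses at most $n+T/H=2n$ learners, and $\phi(b_t)$ is constant over the updates of each. The second sum is therefore at most $2n\cdot\varepsilon H/8=\varepsilon T/4$.

Given the past, $b_t$ and $\ell_t$ are independent. Averaging over the walk length makes the conditional mean of each term in the first sum telescope, so this mean is at most $\varepsilon/4$. The terms lie in $[-1,1]$. By the Azuma–Hoeffding inequality, the first sum exceeds $3\varepsilon T/4$ with probability at most $e^{-\varepsilon^2T/8}\le\alpha/(2m)$. A union bound finishes the proof. ∎

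*Proof of Theorem 2(i).* **Correctness.** Use MWU with $H=\lceil256\,\varepsilon^{-2}\ln(4mn/\alpha)\rceil$ and $\eta=\sqrt{\ln n/H}$. It is always good by Fact 1. We allot the remaining failure probability $\alpha/2$ to sampling errors.

**Query complexity.** If $\varepsilon<n^{-1/2}$, read every loss vector in full. This costs $\tilde O(mn^2/\varepsilon^2)\le\tilde O(mn^{3/2}/\varepsilon^3)$.

Otherwise divide each lifetime into epochs of $\lfloor1/\eta\rfloor$ updates. To sample the current strategy, propose $b$ from the strategy at the start of the epoch. Accept it with probability $\exp(-\eta\sum\ell(b))\ge1/e$, summing over the updates so far in this epoch. Computing this probability costs $\tilde O(1/\varepsilon)$ queries.

Draw proposals by Fact 3(c) in batches of $\lfloor\varepsilon^{-2}\rfloor$. Here $\beta=\eta H$, so a batch costs $\tilde O(\sqrt n/\varepsilon^2)$. With high probability, a player needs $O(T/\varepsilon)=\tilde O(n/\varepsilon^3)$ proposals. These are spread over $\tilde O(n/\varepsilon)$ epochs, so $\tilde O(n/\varepsilon)$ batches suffice. The cost per player is $\tilde O(n^{3/2}/\varepsilon^3+n/\varepsilon^4)=\tilde O(n^{3/2}/\varepsilon^3)$. ∎

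### A.3 Proof of Theorem 2(ii)

**Lemma 6.** Let $S\subseteq S'\subseteq[n]$ with $|S'|\le k$, where $k\ge1$ is known. Suppose a quantum test accepts each $b\in S$ with probability at least $1/2$, and each $b\notin S'$ with probability at most $1/n$. With $O(\sqrt{nk}\log(n/\delta))$ uses of the test, one can output $O(k\log(n/\delta))$ elements that include $S$ with probability at least $1-\delta$.

*Proof.* Assume $k\le n$. On a uniform superposition, the test accepts with probability at most $2k/n$. If $k\le n/2$, let $2j+1$ be the largest odd integer at most $\sqrt{n/2k}$. Then $j$ rounds of amplitude amplification multiply the accepted component by at least $2(2j+1)/\pi$. If $k>n/2$, do not amplify. In both cases, measuring returns each given $b\in S$ with probability $\Omega(1/k)$. Repeat $O(k\log(n/\delta))$ times. ∎

Fix a learner of player $i$. Let $F$ consist of the at most $2n^m$ functions $\pm1-\mathcal L_i(\cdot,a_{-i})$. Every $\rho_j$ lies in $\operatorname{conv}F$. Set
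$$\delta=\frac\alpha{16mnJ},\qquad\Lambda=\lceil C_1\ln(4n^m/\delta)\log^2(2J)\rceil$$
for a large constant $C_1$. Each stage below uses four events of failure probability at most $\delta$. Over at most $2mn$ learners, the total failure probability is at most $\alpha/2$.

**Correctness.** We prove by induction that
$$\|(w_j-w_{j-1})_+\|_1\le1/J\qquad(1\le j\le J).\tag{2}$$
If (2) holds up to $j$, then $\|w_j\|_1\le2$ and $\|q_j\|_1\le h/J$, where $h=h(j)$. These bounds also hold for $j=0$.

View $E_b$ as the first arrival of a unit-rate Poisson process, and take its arrivals up to time $\Lambda hJq_j(b)$. Add a dummy action, on which all functions vanish, to bring the mass of $q_j$ to exactly $h/J$. The number of arrivals is Poisson with mean $\Lambda h^2$. Except with probability $\delta$, it is at least half its mean.

Given their number, the arrivals are i.i.d. samples proportional to $q_j$. Step 1 puts all non-dummy samples in the pool. By Fact 2, except with probability $\delta$, every $f\in\operatorname{conv}F$ that is nonpositive on the pool satisfies
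$$\langle q_j,f_+\rangle\le\frac hJ\cdot O\bigg(\sqrt{\frac{\ln(4n^m/\delta)}{\Lambda h^2}}\bigg)\le\frac1{2J\log(2J)} .\tag{3}$$
This holds simultaneously for all such $f$, including functions chosen later in response to the pool.

By Fact 1, $\rho_{j+1}\le0$ on the current pool, which contains all earlier pools. Iterating $w_j\le q_j+w_{j-h(j)}$ bounds $w_j$ by a sum of at most $\log(2J)$ vectors $q_{j'}$ with $j'\le j$. Since $e^x-1\le2x$ on $[0,1]$, (3) gives
$$\|(w_{j+1}-w_j)_+\|_1\le2\langle w_j,(\rho_{j+1})_+\rangle\le1/J .$$
This proves (2).

It follows that $w_j(b)\le2$, so $\sum_{j'\le j}\rho_{j'}(b)\le\ln2n$. Allowing for one unfinished stage, the regret on any prefix is at most $K(J\varepsilon/16+\ln2n+1)\le\varepsilon H/8$. Lemma 1 applies.

**Query complexity.** For $j=0$, step 1 needs no queries. Except with probability $\delta$, it adds $O(\Lambda J^2)$ actions.

For $j\ge1$, write $q_j(b)=w_j(b)(1-e^{-\sigma(b)})_+$, where $\sigma=\sum_{j-h<j'\le j}\rho_{j'}$. Up to known constants, $-\ln w_j(b)$ is $j$ times a mean of losses, and $-\sigma(b)$ is $h$ times such a mean. By Fact 3(a), $\tilde O(J)$ queries give estimates
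$$w_j(b)\le\hat w\le e\,w_j(b),\qquad\sigma(b)\le\hat\sigma\le\sigma(b)+h/J,$$
except with probability $1/n$. The function $(1-e^{-x})_+$ is nondecreasing and $1$-Lipschitz. Hence $\hat q=\hat w(1-e^{-\hat\sigma})_+$ satisfies
$$q_j(b)\le\hat q\le\bar q(b):=e\big(q_j(b)+w_j(b)h/J\big).$$

Our test accepts $b$ if $E_b\le\Lambda hJ\hat q$. Since $\|\bar q\|_1\le3eh/J$, the set $\{b:E_b\le\Lambda hJ\bar q(b)\}$ has at most $20\Lambda h^2$ elements, except with probability $\delta$. Lemma 6 therefore implements step 1 with $\tilde O(hJ\sqrt{n\Lambda})$ queries, adding $\tilde O(\Lambda h^2)$ actions.

We have $\sum_jh(j)=O(J\log J)$ and $\sum_jh(j)^2=O(J^2)$. So the searches cost $\tilde O(J^2\sqrt{n\Lambda})$, and the pool has size $\tilde O(\Lambda J^2)$. Reading the pool's losses in all $JK$ updates costs $\tilde O(\Lambda J^3K)$.

One learner thus uses $\tilde O(\sqrt{mn}/\varepsilon^2+m/\varepsilon^5)$ queries. Its strategy is explicit, so the walks need no queries. Multiplying by $2mn$ proves the bound. ∎

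## B Technical details of lower bounds

### B.1 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $v^*$ be the action at $v$ whose guesses are all correct. Send $\star$ to $\mathrm{root}^*$, which pays $\theta$. Send idle actions to $\star$. Both gain at least $\theta$.

Suppose the earliest wrong guess of $(v,g)$ is at a cut point $t_j$ of $v$. Let $u=[t_{j-1},t_j)$. Send the action to $u^*$ if $u$ is internal, and to $u$ if it is a leaf. There are four cases.

- **$t\ge t_j$.** The payoff is $-\Pi$. If $u$ is internal, $u^*$ pays $-\Pi+\theta$.
- **$t\in u$.** The payoff is $(|v|+1)\theta$, which equals $d\theta$ when $u$ is a leaf. If $u$ is internal, $u^*$ pays $\theta$ more.
- **$t_0\le t<t_{j-1}$.** The guess for the right endpoint of the child containing $t$ is correct. The unit is lucky.
- **$t<t_0$.** In the short version the payoff is at most $-\Pi$, and $u^*$ pays $\theta$ more if $u$ is internal. In the long version, take the deepest ancestor of $v$ containing $t$. Its child containing $t$ ends at a cut point that is at most $t_0$. This point lies in $\Gamma(v)\cap\mathcal E(t)$ and is guessed correctly, so the unit is lucky.

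Send every remaining $(v,g)$ to $\star$. Such an action has either a wrong guess at a time at most $t_0$, or no wrong guess. Its payoff is at most $-\Pi+\theta\le-\theta$, unless it equals $v^*$ and $t\in v$. In that case the unit is lucky. ∎

*Proof of Lemma 3.* Let $\tau$ be the last passed time, or $0$ if there is none. A unit has a different clock only if it is one of exactly $2c$ units certifying $\tau$. None of the at most $d$ times in $\mathcal E(\tau)$ is passed, so fewer than $2cd$ units are lucky at $\tau$. ∎

### B.2 Proof of Lemma 4

**Form of a query.** Keep each cell in a private register, initially in the uniform superposition $|u\rangle$ over its set $\Omega$ of values. We claim that, up to unitaries not touching the cells, a query has the following form. Each basis state of the query register selects at most one cell and one location $p$. The query applies a unitary $V(\omega)$ to the non-cell registers, controlled on this cell's value $\omega$, where
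$$V(\omega)=I\text{ unless }\omega\text{ has location }p,\qquad\|V(\omega)-I\|\le2\lambda.\tag{4}$$

For search puzzles, this follows by factoring out the unitary that answers a false claim.

For sum puzzles, a payoff reads at most one sign $\xi_{b,\nu}$. Purify that sign as a qubit in the state $U_b|+\rangle$. Here $U_b=I$ if $b$ is unmarked, and otherwise $U_b$ is a rotation by $\frac12\arcsin\lambda\le\lambda$. Conjugate the computation by all these rotations, controlled on the cells. The sign qubits now start in $|+\rangle$, and a query unitary $O$ becomes $U_b^\dagger OU_b$. Then $V=O^\dagger U_b^\dagger OU_b$ satisfies (4). The conjugation does not change the probability that claims are true.

**Recording.** Add a basis state $|\bot\rangle$ to each cell. Put $|\chi\rangle=|u\rangle-|\bot\rangle$. The unitary $C=I-|\chi\rangle\langle\chi|$ exchanges $|u\rangle$ and $|\bot\rangle$. Conjugate the computation by $C$ on every cell, so that all cells start at $\bot$.

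Let $E=\sum_\omega|\omega\rangle\langle\omega|\otimes(V(\omega)-I)$. A query is now the unitary $I+E+K$, where
$$K=CEC-E=-|\chi\rangle\langle u|E-E|u\rangle\langle\chi|+|\chi\rangle\langle u|E|u\rangle\langle\chi| .$$
Put $\eta=2\lambda/\sqrt N$. By (4), both $\|E|u\rangle\|$ and $\|\langle u|E\|$ are at most $\eta$. Since $\|\chi\|=\sqrt2$, we get $\|K\|\le5\eta$.

In a basis state, the *record* of a unit consists of its cells that differ from $\bot$. Set $\varphi=1$ if the record has at least $s$ cells or contains a solution of the sum puzzle. Otherwise let $\varphi$ be its size divided by $s$. Define the diagonal operator $G=R^{\sum\varphi}$, summing over units.

**Growth under one query.** Fix the query basis state and all cells except the selected one. If the rest of its unit's record already gives $\varphi=1$, then $G$ is scalar on the selected cell. Otherwise, up to a scalar,
$$G=I+(R^{1/s}-1)\mathsf P_\Omega+g\,\mathsf P_B,\qquad0\le g\le R.$$
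Here $\mathsf P$ denotes a coordinate projector, and $B$ is the set of values that complete a solution. For search puzzles, take $B=\emptyset$.

For sum puzzles, membership in $B$ depends only on the string. The density of $B$ is at most $s^{w-1}2^{-r}=s^{-2}$. Thus $\|\mathsf P_B\chi\|\le1/s$, and both $\|\mathsf P_BE|u\rangle\|$ and $\|\langle u|E\mathsf P_B\|$ are at most $\eta/s$. It follows that $\|\mathsf P_BK\|,\|K\mathsf P_B\|\le4\eta/s$. Using $R^{1/s}-1\le R/s$,
$$\|[G,K]\|\le2\cdot\frac Rs\cdot5\eta+R\cdot\frac{8\eta}s=\frac{18R\eta}s .$$

The operator $E$ commutes with $G$, and $\|G^{-1}\|\le1$. Hence $\|G(I+E+K)G^{-1}\|\le1+18R\eta/s$. The algorithm's own unitaries commute with $G$. Its final state $\psi$ therefore satisfies
$$\|G\psi\|^2\le e^{36RW\eta/s}\le e^c.\tag{5}$$

**The output.** For a claim, let $\mathsf P_l$ project onto the values of cell $l$ that agree with it. Put $\mathsf P=\bigotimes_l\mathsf P_l$, over the cells it mentions. After recording, the claim's truth is tested by $\mathsf S=\bigotimes_lC\mathsf P_lC$.

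We have $\|\mathsf P_lC(I-\mathsf P_l)\|\le\sqrt2\|\mathsf P_lu\|$. Hence $\|\mathsf S(I-\mathsf P)\|$ is at most $\sqrt{2/N}$ for search puzzles and at most $\sqrt2\,w2^{-r/2}$ for sum puzzles. Both are at most $1/R$, the second by (1).

On the range of $\mathsf P$ we have $\varphi=1$. Consequently $\|\mathsf SR^{-\varphi}\|\le2/R$. Different units use different cells. By (5), any fixed $c$ units all play true claims with probability at most $(2/R)^{2c}e^c$. A union bound gives
$$\binom mc\Big(\frac{4e}{R^2}\Big)^c\le\Big(\frac{4e^2m}{cR^2}\Big)^c\le2^{-c}.\qquad∎$$

### B.3 Proof of Lemma 5

Both instances satisfy $L\le n$, $W\le n^3$ and $c\ge20\log n$, provided $C_\varepsilon$ is large enough. In both, a fixed claim is true with probability at most $1/R$.

Let $\mathcal O_t$ be the oracle obtained by considering only times at most $t$ in the definition of the clocks. It depends only on the passwords and puzzles with index at most $t$. It agrees with $\mathcal O_{\mathcal L}$ on every profile at which no time greater than $t$ is passed.

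Take an algorithm with $LW$ queries and defer its measurements. Divide the queries into windows $0,\dots,L-1$ of length $W$. In a hybrid computation, answer window $t$ with $\mathcal O_t$. Suppose we measure a profile register at any point in window $t$, including its end.

- For $t'\ge t+2$, the measured profile is independent of the data used to certify $t'$. Given the profile, units certify $t'$ independently, each with probability at most $2/R$. So $t'$ is passed with probability at most $\binom mc(2/R)^c\le2^{-c}$.
- Passing $t+1$ requires $c$ units with correct passwords or $c$ units with true claims. The first event has probability at most $2^{-c}$ by the same calculation. The second has probability at most $2^{-c}$ by Lemma 4.

Thus some time greater than $t$ is passed with probability at most $\delta=2L2^{-c}$.

Purify the random instance. At each hybrid query state, replacing $\mathcal O_t$ by $\mathcal O_{\mathcal L}$ changes the result by at most $2\sqrt\delta$ in norm. The real and hybrid final states therefore differ by at most $2LW\sqrt\delta$. Measuring the real output gives a terminal profile with probability at most $(2LW+1)^2\delta\le n^{-10}$.

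Now consider an instance that has the assumed swap functions, and an $\varepsilon$-CE with terminal mass $p$. Gains are at least $-1$, so $(1-p)(\varepsilon+\sigma)-p\le\varepsilon$. This gives $p\ge\sigma/2$. A correct algorithm must therefore produce a terminal profile with probability at least $\frac12\cdot\frac23\cdot\frac\sigma2>n^{-10}$, a contradiction. ∎

### B.4 Proof of Theorem 3

Here $R=O_\varepsilon(1)$ and $M=\Theta_\varepsilon(\log n)$. There are at most $1+LR^{dM}\le1+L\sqrt n\le n/2$ non-idle clock actions, so the game fits in $n$ actions. Payoffs lie in $[-2\theta,(d+1)\theta]$, an interval of length $1$. Define the loss as $(d+1)\theta$ minus the payoff.

Use the map of Lemma 2, interpreting a leaf $t'$ as the true claim of phase $t'$. Send every claim to $\star$. Consider a player that has clock $t$ and is not lucky at $t$.

- If its clock action is sent to a clock action, it gains at least $\theta$.
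- If its action is sent to the leaf $t$, its payoff rises from $d\theta$ to $(d+1)\theta$.
- If its action is sent to another leaf, its payoff rises from $-2\theta$ to at least $-\theta$.
- If it plays a claim, the claim is false because $t+1\in\mathcal E(t)$. Its payoff rises from $-\theta$ to $0$.

Every other player gains at least $-1$. By Lemma 3 and $\varepsilon\le1/(d+4)$, the average gain at a non-terminal profile is at least
$$\theta-\frac{4c(d+1)}m\ge\frac1{d+3}-\frac1{2(d+4)^2}\ge\varepsilon+\frac1{2(d+4)^2}.$$
Lemma 5 gives the lower bound $LW=\Omega_\varepsilon(m\sqrt n\log^dn)$. ∎

### B.5 Proof of Theorem 4

There are at most $k^w2^{rw}\le k^{w(w+2)}\le\sqrt n$ claims, $n/8$ triples, $4D^2\le\sqrt n$ columns, and $1+n/4$ non-idle clock actions. So the game fits in $n$ actions. Payoffs lie in $[-3,3]$, and we convert a payoff $x$ to the loss $(3-x)/6$.

Let $\mu=k^{w-1}2^{-r}$. Call a puzzle *regular* if every cell lies in between $\mu/2$ and $3\mu/2$ solutions.

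**Lemma 7.** With probability $1-o(1)$, every phase has fewer than $c$ irregular puzzles, and the following holds for every unit. There are distributions $y^t$ on columns and, for regular puzzles, distributions $x^t$ on rows, such that:

1. $(x^t)^{\mathsf T}A^t\ge\gamma$ entrywise;
2. $(A^ty^t)_b\le-\gamma$ for every row $b$ that is not a true claim;
3. $(x^{t'})^{\mathsf T}A^t\ge-2\Delta$ and $A^ty^{t'}\le2\Delta$ entrywise, for all $t,t'$ for which they are defined.

*Proof.* The products of distinct tuples of cells are pairwise independent. By Chebyshev's inequality and (1), a puzzle is irregular with probability at most $4wk/\mu\le4w/s\le1/R$. The first assertion fails with probability at most $L\binom mcR^{-c}\le L2^{-c}$.

The vector $\Delta z$ has Euclidean norm $1$. After padding with zeros, its coefficients in the Hadamard rows have $\ell_1$ norm at most $1$, by Cauchy–Schwarz. Hence some distribution on $Y$ has mean $\Delta z$. Let $y^t$ use this distribution and an independent uniform $\nu$.

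To draw from $x^t$, choose a uniform true claim. With probability $1/2$, play that claim. Otherwise play the marked triple of a uniform pair in it. In a regular puzzle, a given cell is selected with probability at most $3/k$. Each triple therefore has weight at most $3/(2D)$. These weights sum to $1/2$, so their Euclidean norm is at most $\Delta$.

First replace the signs $\xi$ by their means. The last term of a triple's entry becomes $2\Delta$ if it is marked, and $0$ otherwise.

- Under $x^{t'}$, the terms involving $Y$ cancel. The value is at least $2\gamma-\Delta$, and it equals $2\gamma$ when $t'=t$.
- Against $y^t$, a false claim has value at most $-2\Delta/(wr)+6\gamma=-2\gamma$. A marked triple has value $-2\gamma$, and an unmarked triple has value at most $-2\gamma$.
- Against any $y^{t'}$, a claim has value at most $6\gamma\le2\Delta$. A triple has value at most $2\Delta-2\gamma$.

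Now condition on all cells. Restoring the signs changes each of these values by $2\Delta/\lambda$ times a weighted sum of independent centered signs. The weights have Euclidean norm at most $\Delta$, and the change is zero for claim rows. By Hoeffding's inequality, the change exceeds $\gamma$ in absolute value with probability at most
$$2\exp\Big(-\frac{\gamma^2\lambda^2}{8\Delta^4}\Big)\le2\exp\Big(-\frac{\log^2n}{128}\Big).$$
A union bound over at most $2n^4$ values completes the proof. ∎

Assume the conclusion of Lemma 7, and define swap functions as follows. Clock actions follow Lemma 2. A leaf $t'$ is interpreted as $x^{t'}$ for the solver and $y^{t'}$ for the challenger, or as $\star$ if that puzzle is irregular. A puzzle action is replaced by $\star$ with probability $1/(2d+2)$, and is otherwise kept.

Consider a unit that has clock $t$, is not lucky at $t$, and has a regular phase-$t$ puzzle. Its solver does not play a true claim. Each clock action played in this unit gains at least $\theta$ in payoff:

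- If the image under Lemma 2 is a clock action, this is part 1 of that lemma.
- If the image is the leaf $t$, the payoff rises from $d\theta$ to at least $\gamma-\theta=(d+1)\theta$, whichever kind of action the partner uses.
- If the image is another leaf, the payoff rises from at most $-4\Delta$ to at least $-2\Delta-\theta$.

A puzzle action whose partner uses a clock action gains $-\theta/2$. If both players use puzzle actions, their payoffs sum to $-2\theta$, so their gains sum to $\theta/(d+1)$. In every case, this unit's total gain is at least $\theta/(d+1)$.

In an arbitrary unit, a clock action pays at most $d\theta\le\Delta$, and its replacement pays at least $-5\Delta$ in expectation. The calculations for puzzle actions still apply. Every unit therefore gains at least $-12\Delta$.

By Lemmas 3 and 7, the total gain at a non-terminal profile is at least
$$\Big\lfloor\frac m2\Big\rfloor\frac\theta{d+1}-13\Delta\cdot2c(d+2)\ge\frac{m\theta}{4(d+1)}.$$
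The inequality uses $\Delta=O(\theta\log^2n)$, $d\le\log n$ and $c\le m/\log^5n$. In loss units, the average gain is at least
$$\frac\theta{24(d+1)}=\Omega\big(k^{-1/2}\log^{-7/2}n\big)=\Omega\big(\varepsilon\sqrt{\log n}\big)\ge2\varepsilon .$$

Lemma 5 applies with $\sigma=\varepsilon$. We have $L=\tilde\Omega(n)$, $c/R=\tilde\Omega(m)$ and $\sqrt N/\lambda=\tilde\Omega(\sqrt n)$. Hence $LW=\tilde\Omega(mn^{3/2}s)$. Finally, $k\le\varepsilon^{-2}$ and $w+2\ge\frac12\sqrt{\log n/\log k}$ give
$$s\ge\tfrac12k^{1-4/(w+2)}=\tilde\Omega(\varepsilon^{-2+\kappa}).\qquad∎$$
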